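# Cut loci of positive measure for time optimal systems with control on the disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time minimization is considered for smooth mechanical systems $\ddot q=f(q,\dot q)+u$ with control on the disk, or in a ball of higher dimension. Caillau and Orieux studied the regularity of the value function near a switching extremal under a transversality assumption on the initial fibre. We show that, without this assumption, the cut locus (the closure of the set of points reached by two minimizers) can have positive Lebesgue measure, in a region where the value function is locally Lipschitz and all minimizers are normal. For every such system and every initial state with nonzero velocity, this is achieved by a smooth perturbation of $f$ that is arbitrarily small in $C^{1,\alpha}$, $\alpha<1$. No perturbation is needed if the initial state is replaced by a suitable smoothly embedded ball. For a point source satisfying the transversality assumption, and as long as trajectories stay in a compact set, the cut locus is negligible where minimizers are normal.

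## I. Introduction

This paper is concerned with the size of the singular set of the minimum time function for mechanical systems with control on the disk, such as the planar two body and restricted three body problems. For smooth convex Hamiltonians, the singular set is described by means of conjugate points [8]. Itoh and Tanaka [9] and Li and Nirenberg [11] proved that Riemannian and Finsler cut loci have locally finite measure of codimension one. Mantegazza and Mennucci [12] constructed a cut locus of positive area, but for a curve that is only $C^{1,1}$. For driftless bracket generating systems, Albano, Cannarsa and Scarinci [5] proved that the minimum time to the smooth boundary of a bounded domain is smooth outside a closed null set.

With a drift and control on the disk, normal extremals may cross the codimension two set where the Hamiltonian is not differentiable. The extremal flow is still well defined [1] and has logarithmic singularities [6]. Short broken extremals are optimal under the hypotheses of [2]. The Jacobi theory of Agrachev and Motta [3] deals with a different kind of switching, for which the flow is Lipschitz. Caillau and Orieux [7] state sufficient conditions for local optimality of a broken extremal and for piecewise $C^1$ regularity of the final time. They assume that the initial cotangent fibre is transverse to the manifold $S^s$ of covectors leading to a switching (their assumption (A2)), and they mention in passing the opposite case of a fibre contained in $S^s$.

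We study what happens without (A2). An open part of the fibre can indeed lie in $S^s$, with all the corresponding extremals optimal (Theorem 2). This situation is very unstable. Close to a switching, one can steer sideways by an amount $s$ at a cost $o(s^2)$. So a nondegenerate bump on the incoming wave front destroys optimality, however small the bump is. Bumps accumulating on a Cantor set of positive measure, in the spirit of [12], then produce a cut locus of positive measure with $C^\infty$ data (Theorem 1).

Near any state with nonzero velocity, the construction works for the given dynamics and a suitable smooth source, or for a point source and slightly perturbed dynamics. In particular, the theorem of [5] has no analogue with drift. Abnormal curves play no role, in contrast with the recent counterexamples to the Sard conjecture for endpoint maps [10], [13]. We know of no earlier smooth minimum time problem with a cut locus of positive measure in a region where all minimizers are normal. Section V shows what (A2) does guarantee, and why the Hölder exponent in Theorem 1 cannot be raised to one.

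## II. The smooth theory

Let $d\ge2$, let $M\subset\mathbb R^{2d}$ be open, and let the *force* $f:M\to\mathbb R^d$ be smooth, that is, $C^\infty$. We write $x=(q,v)$ and consider
$$\dot q=v,\qquad \dot v=f(q,v)+u,\qquad |u|\le1. \tag{1}$$
Given a compact *source* $A\subset M$, let $T(x)$ be the infimum of the durations of trajectories from $A$ to $x$. A trajectory attaining it is a *minimizer*.

For $p=(\xi,h)$, the maximized Hamiltonian is
$$H(x,p)=\xi\cdot v+h\cdot f(x)+|h|.$$
An *extremal* is a trajectory together with a nonzero solution of
$$\dot\xi=-f_q^Th,\qquad \dot h=-\xi-f_v^Th \tag{2}$$
such that $h\cdot u=|h|$ almost everywhere. The function $H$ is constant along it. If $H\ge0$, we call the extremal a *lift* of the trajectory, *normal* if $H>0$ and *abnormal* if $H=0$. When $A$ is an embedded ball, lifts of minimizers are also required to annihilate $T\partial A$ at the initial time. By the maximum principle, every minimizer has a lift [4].

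Trajectories of bounded duration in a compact set form a compact family for uniform convergence. So do their lifts with $|p(0)|=1$. We refer to these facts as *compactness*.

On $\{h\ne0\}$ the Hamiltonian is smooth and homogeneous of degree one in $p$. Hence $p\cdot\dot x=H$, and $p\cdot\delta x$ is constant along every Jacobi field $(\delta x,\delta p)$. This is the Gauss lemma.

For a $C^1$ function $W$ and any trajectory,
$$\frac{d}{dt}W(x(t))=H(x,dW)-\big(|W_v|-W_v\cdot u\big). \tag{3}$$
Thus $W(x(t))-t$ is nonincreasing if $H(x,dW)\le1$. If $H(x,dW)=1$, we call $W$ a *solution*, and the trajectories along which $W(x(t))-t$ is constant are its *rays*.

Where a solution is smooth and $W_v\neq0$, its rays are the integral curves of the feedback $u=W_v/|W_v|$, and $p=dW$ lifts them. Such solutions are obtained from their values on a hypersurface transverse to the rays by the method of characteristics.

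The following is a form of the classical conjugate point argument.

**Lemma 1.** *Let $A=\{x_0\}$, and let $\gamma:[0,t_1]\to M$, with $\gamma(0)=x_0$ and $t_1>0$, be a ray of a smooth solution $W$ with $W_v\ne0$. Assume that*

*(i) for some $\tau>t_1$, the trajectories from $x_0$ of duration at most $\tau$ stay in a compact set, and $\gamma$ is the only minimizer to $\gamma(t_1)$;*

*(ii) for $(\xi,h)=dW(x_0)$, the vectors $h$ and $2\xi+f_v^Th$ are linearly independent.*

*Then $T$ is a smooth solution near $\gamma(t_1)$. Each nearby point has a unique minimizer, whose lift is normal and unique up to a factor. Normalized by $H=1$, this lift depends continuously on the point and ends with $dT$.*

*Proof.* Let $p=dW(\gamma)$. Suppose that $(\xi',h')$ solves (2) along $\gamma$ and that $h'=\mu(t)h$. Then $\xi'=\mu\xi-\dot\mu h$, and differentiating gives
$$\ddot\mu\,h=\dot\mu\,(2\xi+f_v^Th).$$
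By (ii), $\dot\mu=0$ near $t=0$, so $(\xi',h')$ is a constant multiple of $p$. In particular, the lift of $\gamma$ is unique up to a factor. The same holds for nearby extremals, since (ii) is an open condition.

Let $\exp(t,p_0)$ be the endpoint of the extremal from $(x_0,p_0)$, where $H(x_0,p_0)=1$. We claim that $\exp$ is a local diffeomorphism at $(t_1,p(0))$. Take a Jacobi field with
$$\delta x(0)=0,\qquad \delta p(0)\cdot\dot\gamma(0)=0,\qquad \delta x(t_1)\in\mathbb R\dot\gamma(t_1).$$
Put $\eta=\delta p-D^2W\,\delta x$, and let $L$ be the Jacobian matrix of $x\mapsto H_p(x,dW(x))$ along $\gamma$. Differentiating $H(x,dW)=1$ twice, we get
$$\dot{\delta x}=L\,\delta x+H_{pp}\eta,\qquad \dot\eta=-L^T\eta,\qquad \ddot\gamma=L\dot\gamma .$$
Hence $\eta\cdot\dot\gamma\equiv0$, and
$$0=\eta(t_1)\cdot\delta x(t_1)=\int_0^{t_1}H_{pp}\eta\cdot\eta\,dt .$$
Since $H_{pp}\ge0$, we have $H_{pp}\eta\equiv0$ and so $\delta x\equiv0$. Then $\delta p=\eta$ solves (2), with $\delta h$ parallel to $h$. It is therefore a multiple of $p$, and it vanishes because $p\cdot\dot\gamma=1$. This proves the claim.

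It follows that $\limsup T(x)\le t_1$ as $x\to\gamma(t_1)$. By compactness and (i), the minimizers to $x$ converge to $\gamma$, and their suitably scaled lifts converge to $p$. They are thus given by the local inverse of $\exp$. The Gauss lemma identifies the final covector with $dT$. ∎

## III. Setting

The switching locus is $\Sigma=\{h=0,\ \xi\neq0\}$. For $d=2$, system (1) satisfies the rank assumption (A1) of [7], and all of $\Sigma$ is of the type denoted there by $\Sigma_-$. The next lemma is essentially contained in [1], [6]. We include a short proof for (1).

**Lemma 2.** *Let $z_*\in\Sigma$. There are smooth maps $z_\pm(t,\zeta)$ and $u_\pm(t,\zeta)$, defined near $(0,z_*)$ in $\mathbb R\times\Sigma$, such that the only extremal passing through $\zeta$ at time $0$ is $z_\pm(t,\zeta)$ for $\pm t\ge0$, with control $u_\pm(t,\zeta)$. Along it, $h\ne0$ for $t\neq0$. Moreover, $u_\pm(0,\zeta)=\mp\xi/|\xi|$.*

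*Proof.* Write (1)–(2) as $\dot z=X(z,u)$, and let $b(z)=-\xi-f_v^Th$ be the $h$-component of $X$. For $Z\in C([0,1],\mathbb R^{4d})$ close to the constant $z_*$, the function
$$k_Z(\theta)=\int_0^1b(Z(s\theta))\,ds$$
does not vanish. Consider the equation
$$Z(\theta)=\zeta+t\int_0^\theta X\big(Z,\pm k_Z/|k_Z|\big)\,d\theta'.$$
Its $h$-component reads $h(\theta)=t\theta k_Z(\theta)$. So, for $\pm t>0$, the equation says exactly that $Z(\theta)=z(t\theta)$ for an extremal $z$ through $\zeta$. The implicit function theorem at $t=0$ gives a locally unique solution, smooth in $(t,\zeta)$. Put $z_\pm=Z(1)$ and $u_\pm=\pm k_Z(1)/|k_Z(1)|$. ∎

Thus switchings are isolated, and an extremal is determined by any one of its points. By compactness, the extremal flow is continuous. The maps $z_\pm$ are immersions near $t=0$, because $\dot h=-\xi\neq0$ on $\Sigma$.

Let $S^s$ be the set of initial conditions whose extremal meets $\Sigma$ at some time $t\ge0$. The set $S^s\setminus\Sigma$ is an immersed manifold of dimension $3d+1<4d$, parametrized by the time and the point of the first switching. We use the assumption of [7] in its global form:
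$$T^*_{x_0}M\ \pitchfork\ (S^s\setminus\Sigma). \tag{A2}$$

**Definition 1** (cut locus). The *cut locus* $\mathrm{Cut}$ is the closure of the set of points reached by at least two minimizers.

This follows the definition in [11]. In Finsler geometry, it gives the set of points where geodesics stop minimizing. We make no such identification here.

**Lemma 3.** *If $T$ is differentiable at $x\notin A$, every minimizer to $x$ is the projection of the extremal ending at $(x,dT(x))$, and $H(x,dT(x))=1$ if a minimizer exists. Hence $T$ is not $C^1$ on any neighbourhood of a point of $\mathrm{Cut}$.*

*Proof.* There is a $C^1$ function $\theta\le T$ near $x$ with $\theta(x)=T(x)$ and $d\theta(x)=dT(x)$. A minimizer to $x$ minimizes $t_f-\theta(x(t_f))$ among trajectories with the same initial point and free endpoint near $x$. The maximum principle gives $p(t_f)=d\theta(x)$ and $H=1$. Since extremals are determined by their final point, there is at most one minimizer to $x$. ∎

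**Theorem 1.** *Let $x_0=(q_0,v_0)\in M$ with $v_0\ne0$, and let $\varepsilon>0$ and $0<\alpha<1$. There exist*

*(a) a smoothly embedded closed $2d$-ball $A\subset B(x_0,\varepsilon)$,*

*(b) a smooth map $g$, compactly supported in $B(x_0,\varepsilon)$, with $\|g\|_{C^{1,\alpha}}<\varepsilon$,*

*such that the following holds both for the force $f$ with source $A$, and for the force $f+g$ with source $\{x_0\}$. There are an open set $V$ and a set $E\subset V$ of positive Lebesgue measure such that:*

*(i) on $V$, the function $T$ is locally Lipschitz and smaller than $\varepsilon$, and no minimizer ending in $V$ has an abnormal lift;*

*(ii) each point of $E$ is reached by a unique minimizer, which switches exactly once and can be extended as a minimizer;*

*(iii) $E\subset\mathrm{Cut}$.*

By Lemma 3, $T$ is not $C^1$ on any open subset of full measure of $V$. In particular, no locally finite stratification of $V$ makes it $C^1$ on the strata. We make no claim about the other meaning of "piecewise $C^1$", namely being a continuous selection of finitely many $C^1$ functions.

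**Theorem 2.** *Under the same assumptions, there is another $g$ as in (b) such that, for the force $f+g$, a nonempty open cone of $T^*_{x_0}M$ lies in $S^s$. The corresponding extremals are the unique minimizers from $x_0$ until some time after their switching. In particular, there is an open set of targets that cannot be reached in minimum time without a switching.*

**Example.** The case $d=2$, $f=0$ is the nilpotent model of [7]. On $\{v_1>0\}$, the function
$$\operatorname{sgn}(q_1-\ell)\Big(\sqrt{v_1^2+2|q_1-\ell|}-v_1\Big)$$
is a $C^1$ solution. All its rays thrust along $e_1$ until $q_1=\ell$, and along $-e_1$ afterwards. The proof starts from the analogue of this solution for a general force.

## IV. Proof of Theorems 1 and 2

We may assume that $\varepsilon\le1$, $q_0=0$ and $v_0=ce_1$ with $c>0$. Write $\Pi_\sigma=\{q_1=\sigma\}$.

### A. A field whose extremals all switch

We use the construction of Agrachev and Biolo [2, Section 3]. For $y$ near $x_0$, let
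$$\zeta(y)=\big(y,\ \xi=e_1/v_1(y),\ h=0\big)\in\Sigma\cap\{H=1\},$$
and let $x_\pm(t,y)$ be the projection of $z_\pm(t,\zeta(y))$. Since $c\ne0$, the maps
$$(t,y)\mapsto\big(x_\pm(t,y),\,q_1(y)\big)$$
are local diffeomorphisms at $(0,x_0)$. So there is a ball $O\Subset M\cap B(x_0,\varepsilon)$ centred at $x_0$ with the following property. For every small $\ell>0$, the conditions $x=x_\pm(t,y)$ and $y\in\Pi_\ell$ define smooth functions $t_\pm(x)$ and $y_\pm(x)$ on $O$. We may assume that $v_1>c/2$ on $O$, that $t_\pm$ has the sign of $q_1-\ell$, and that $|u_--e_1|<1/2$.

Fix concentric balls $O''\Subset O'\Subset O$. Choose $\tau<\varepsilon$ so that, for every force $f+g$ with $|g|\le1$ and for $|t|\le\tau$, trajectories starting in $O''$ stay in $O'$ and trajectories starting in $\overline{O'}$ stay in $O$. Then fix a small $\ell<c\tau/6$. For all these forces:

> (∗) A trajectory starting in $O''\cap\{|q_1|<\ell/2\}$ stays in $O'$, with $q_1$ increasing, on $[0,\tau]$. It crosses $\Pi_{2\ell}$ before time $\tau$.

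Thanks to (∗), the comparisons made below inside $O$ prove global optimality.

Define $W^0=t_\pm-t_-(x_0)$ on $O\cap\{\pm(q_1-\ell)\ge0\}$. Since $\zeta(y)$ annihilates $T\Pi_\ell$, the Gauss lemma shows that $dW^0$ is the covector of the extremal on each side. The two values agree on $\Pi_\ell$. Hence $W^0$ is a $C^1$ solution with $W^0(x_0)=0$. It is smooth up to $\Pi_\ell$ from each side, and $W^0_v\ne0$ off $\Pi_\ell$. Its rays are the projections of the extremals through the points $\zeta(y)$, $y\in\Pi_\ell$. Exactly one ray passes through each point.

Put
$$\Pi=\Pi_{\ell/2},\qquad \Delta=\overline{O'}\cap\{|q_1|\le\ell/2\}.$$
The rays through $\Delta$ cross the slab $\{|q_1|\le\ell/2\}$ inside $O$, transversally to the hyperplanes $\Pi_\sigma$. Let $\phi$ be a smooth function on $\Pi$ that is *small*, meaning close to $0$ in the $C^\infty$ topology. The method of characteristics gives a smooth solution $W^\phi$, on a fixed neighbourhood $\Delta'\Subset O$ of $\Delta$, with
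$$W^\phi=W^0+\phi\quad\text{on }\Pi .$$
It tends to $W^0$ in $C^\infty$ as $\phi\to0$, so $W^\phi_v\ne0$. If $y\in\Pi$ and $d\phi(y)=0$, then $dW^\phi(y)=dW^0(y)$, because the equation $H=1$ determines the remaining component $\xi_1$.

The next lemma realizes these data by actual sources. Its proof is given at the end of the section.

**Lemma 4.** *In each of the cases (a) and (b), there is an open ball $U\subset\Pi\cap O'$ with the following property. For every small $\phi$, one can choose $A\subset O''\cap\{|q_1|<\ell/2\}$ as in (a), respectively $g$ supported in $O\cap\{0<q_1<\ell/2\}$ as in (b), so that:*

*(P1) if a trajectory from the source is at $y\in\Pi$ at a time $t\le\tau$, then $t\ge W^0(y)+\phi(y)$;*

*(P2) for $y\in U$, exactly one trajectory achieves equality. It has a lift without switching that ends at $(y,dW^\phi(y))$, and it has no abnormal lift.*

*In case (b), the initial covector of this lift depends continuously on $y$.*

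From now on, the two cases are treated together. Note that the force is $f$ on $\{q_1\ge\ell/2\}$.

Let $\Gamma(y,\sigma)$ be the point where the ray of $W^0$ through $y\in U$ meets $\Pi_\sigma$. The map $\Gamma$ is a diffeomorphism from $U\times(\ell,2\ell)$ onto an open set. By (P2) and (∗),
$$T(x)\le W^0(x)+\phi(y)<\tau\qquad\text{for }x=\Gamma(y,\sigma),\quad \ell/2\le\sigma<2\ell. \tag{4}$$

Suppose that $\phi\ge0$ and $\phi(y)=0$. By (P1) and (3), every trajectory to $x$ takes time at least $W^0(x)$. Equality forces it to follow the ray after $\Pi$, and to be the trajectory of (P2) before $\Pi$. Therefore:

> (∗∗) If $\phi\ge0$ and $\phi(y)=0$, then $T=W^0$ at $\Gamma(y,\sigma)$ for $\ell/2\le\sigma<2\ell$, and the minimizer is unique. For $\sigma>\ell$ it switches exactly once, on $\Pi_\ell$.

*Proof of Theorem 2.* Take $\phi=0$ in case (b) and apply (∗∗). The initial covector is a continuous injective function of $y\in U$, with values in the $(2d-1)$-dimensional manifold $\{H(x_0,\cdot)=1\}$. By invariance of domain, these covectors generate an open cone. The open set of targets is $\Gamma(U\times(\ell,2\ell))$. ∎

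### B. Every bump destroys optimality

The point of the next lemma is that it requires no lower bound on the size of the Hessian.

**Lemma 5.** *Let $\bar y\in U$ be a critical point of $\phi$ with negative definite Hessian, and let $\bar x=\Gamma(\bar y,\ell)$. Then*
$$T(\bar x)<W^0(\bar x)+\phi(\bar y).$$

*Proof.* Parametrize the ray through $\bar y$ as $\bar x(t)$, with $\bar x(0)=\bar x$. We work near this ray in $\{q_1\le\ell\}$.

The feedback $u^0=W^0_v/|W^0_v|$ is smooth up to $\Pi_\ell$ by Lemma 2. Let $n$ be a smooth unit vector orthogonal to $u^0$, for instance the normalized projection of $e_2$. Let $\rho$ be the projection onto $\Pi$ along the rays. It equals $(y_-|_\Pi)^{-1}\circ y_-$, so it too is smooth up to $\Pi_\ell$. The kernel of $d\rho$ is the direction of the ray, whose $q_1$-component is nonzero. Hence
$$\nu(t)=d\rho_{\bar x(t)}\big(0,n(\bar x(t))\big)$$
is continuous for $t\le0$, and $\nu(0)\ne0$.

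For small $\delta>0$, use the usual logarithmic weight
$$w(t)=\frac1{|t|\log(1/\delta)}\quad\text{on }[-\delta,-\delta^2],\qquad w=0\quad\text{elsewhere}.$$
We have $\int w=1$ and $|W^0_v(\bar x(t))|\le C|t|$. So, as $\delta\to0$,
$$m_\delta:=\int w\,\nu\,dt\to\nu(0),\qquad J_\delta:=\int|W^0_v(\bar x(t))|\,w^2\,dt\le\frac{C}{\log(1/\delta)}\to0.$$
Fix $\delta$ such that
$$D^2\phi(\bar y)(m_\delta,m_\delta)+J_\delta<0 .$$

For small $s$, integrate (1) backwards from $\bar x$ with the admissible feedback
$$u=\cos(sw(t))\,u^0(x)+\sin(sw(t))\,n(x).$$
The trajectory $x_s$ coincides with the ray on $[-\delta^2,0]$ and meets $\Pi$ at a point $y_s\in U$. Since $\frac d{dt}\rho(x_s)=d\rho\,(0,u-u^0)$, we have
$$y_s=\bar y-s\,m_\delta+O(s^2).$$
By (3), the duration from $y_s$ to $\bar x$ is
$$W^0(\bar x)-W^0(y_s)+\int|W^0_v(x_s)|\big(1-\cos(sw)\big)\,dt .$$
By (P2), the point $y_s$ is reached from the source in time $W^0(y_s)+\phi(y_s)$. Adding the two durations gives
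$$T(\bar x)\le W^0(\bar x)+\phi(\bar y)+\frac{s^2}2\Big(D^2\phi(\bar y)(m_\delta,m_\delta)+J_\delta\Big)+O(s^3).$$
Take $s\neq0$ small. ∎

### C. Proof of Theorem 1

Let $K\subset U$ be a compact nowhere dense set of positive $(2d-1)$-dimensional measure. Choose distinct points $y_j\in U\setminus K$ whose set of accumulation points is $K$, and pairwise disjoint balls $B_j\subset U\setminus K$ centred at them. Let $\phi_j\ge0$ be smooth and supported in $B_j$, with a nondegenerate maximum at $y_j$. If the numbers $c_j>0$ decrease fast enough, then
$$\phi=\sum_jc_j\phi_j$$
is smooth and as small as we wish. It is nonnegative and vanishes on $K$. Apply Lemma 4 to this $\phi$, and put
$$E=\Gamma\big(K\times(\ell,2\ell)\big).$$
This set has positive measure, and (ii) follows from (∗∗).

*Proof of (i).* Let $x=\Gamma(y,\sigma)\in E$. By (4), $\limsup_{x'\to x}T(x')\le T(x)$. By compactness, minimizers to $x'$ converge to the unique minimizer to $x$. So $x$ has an open neighbourhood $V_x\subset\Gamma(U\times(\ell,2\ell))$ such that all minimizers ending in $V_x$ cross $\Pi$ in a fixed compact subset of $U$. Let $V=\bigcup_{x\in E}V_x$.

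By (4), $T<\varepsilon$ on $V$. Initial parts of minimizers are minimizers, so every minimizer ending in $V$ begins with a trajectory of (P2). It therefore has no abnormal lift.

Let $x',x''\in V_x$ be close. Regard the control of a minimizer to $x'$ as a function of $q_1$, extended by zero beyond $q_1(x')$, and use it backwards from $x''$ until $\Pi$. By Gronwall's inequality, the crossing point and the duration change by $O(|x''-x'|)$. Then (P2) gives
$$T(x'')\le T(x')+C|x''-x'|,$$
with $C$ independent of $x'$ and $x''$. This proves (i).

*Proof of (iii).* Let a minimizer to $x'\in V$ cross $\Pi$ at $y'$. By (P1) and (P2), its part after $\Pi$ minimizes
$$(W^0+\phi)(\text{initial point})+\text{duration}$$
among trajectories from $U$ to $x'$. The maximum principle gives a nontrivial pair $(\lambda,p)$, with $\lambda\geq0$, such that $H=\lambda$ and $p=\lambda\,d(W^0+\phi)$ on $T_{y'}\Pi$. If $\lambda=0$, then $p=\mu\,dq_1$ at $y'$ and $H=\mu v_1=0$, which is impossible. Hence, after $\Pi$, the minimizer is the projection of the extremal through $(y',dW^\phi(y'))$.

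Suppose now that $x=\Gamma(y,\sigma)\in E$ is not in $\mathrm{Cut}$. Then every $x'$ in a neighbourhood of $x$ in $\Pi_\sigma$ has a unique minimizer, which defines a map $x'\mapsto y'\in\Pi$. This map is continuous, by compactness and the continuity of $T$. It is injective, because $y'$ determines the extremal.

By invariance of domain, its image is a neighbourhood of $y\in K$, so it contains some $y_j$. Since $d\phi(y_j)=0$, the corresponding minimizer follows the ray of $W^0$ after $y_j$. It passes through $x_j=\Gamma(y_j,\ell)$ at time $W^0(x_j)+\phi(y_j)$. By Lemma 5, this time is larger than $T(x_j)$, a contradiction. ∎

### D. Proof of Lemma 4

*Case (a).* Complete $W^0$ to a coordinate system near $x_0$. In this chart, choose a small smoothly embedded closed ball $A^0\subset\{W^0\le0\}$ whose boundary coincides with $\{W^0=0\}$ near $x_0$. For small $\phi$, replacing $W^0$ by $W^\phi$ still gives a coordinate system. Let $A$ be the set that has, in the new system, the coordinates of $A^0$.

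Then $W^\phi\le0$ on $A$, and (P1) follows from (∗) and (3). Equality holds exactly for the rays of $W^\phi$ that start on $A\cap\{W^\phi=0\}$.

Let $U$ be a small ball around the point where the ray of $W^0$ through $x_0$ meets $\Pi$. For small $\phi$, each ray of $W^\phi$ through $U$ comes from a point near which $\partial A=\{W^\phi=0\}$. It is lifted by $dW^\phi$. Any lift starts with a covector $\lambda\,dW^\phi$, $\lambda\ne0$, and has $H=p\cdot\dot x=\lambda\neq0$. This proves (P2).

*Case (b).* We change the force in two slabs. The first change turns the front issued from $x_0$ into that of an auxiliary solution $W^*$. The second turns $W^*$ into $W^\phi$. Below, $H$ is the Hamiltonian of the original force $f$.

*Step 1: a smooth piece of the front.* For small $\beta\ne0$, let $W^*$ be the solution on $\Delta'$ equal to $W^0+\beta q_2$ on $\Pi_0$. If $dW^0(x_0)=(\xi,h)$, then $dW^*(x_0)=(\xi+\beta e_2,h)$, because $v_0\cdot e_2=0$. Since $h$ is not parallel to $e_2$, condition (ii) of Lemma 1 holds for all small $\beta\neq0$.

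Let $\gamma$ be the ray of $W^*$ from $x_0$, and let $T_0$ be the minimum time from $x_0$ for the force $f$. By (∗) and (3), $T_0\ge W^*$ on $\Delta\cap\{T_0<\tau\}$, and $\gamma$ is the only minimizer to each of its points in $\Delta$. By Lemma 1, $T_0$ is a smooth solution near $\gamma\cap\{0<q_1<\ell/2\}$. On this arc, $T_0=W^*$ and $dT_0=dW^*$.

Put $\hat T=\max\{W^*,\min(T_0,\tau)\}$ on $\Delta'$. This function is finite, satisfies $\hat T\geq W^*$, vanishes at $x_0$, and equals $T_0$ near the same arc. Along trajectories of $f$ in $\Delta$, the function $\hat T(x(t))-t$ is nonincreasing.

*Step 2: the perturbation.* Let $\sigma_i=i\ell/10$ for $1\le i\le4$. Let $\chi_1$ and $\chi_2$ be smooth nondecreasing functions of $q_1$, going from $0$ to $1$, with derivatives supported in $(\sigma_1,\sigma_2)$ and $(\sigma_3,\sigma_4)$ respectively. Set
$$W=W^*+(1-\chi_1)(\hat T-W^*)+\chi_2(W^\phi-W^*).$$
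Then $W(x_0)=0$, and $W=W^\phi$ near $\Pi$. The function $W$ is smooth, with $W_v\ne0$, on a neighbourhood $N$ of $\gamma\cap\{\sigma_1\le q_1\le\sigma_2\}$ and on $\Delta'\cap\{q_1\ge\sigma_2\}$. On these sets, put
$$G=\big(1-H(x,dW)\big)\frac{W_v}{|W_v|^2}.$$
This field vanishes near each $\Pi_{\sigma_i}$, where $W$ is a solution.

Let $\kappa_1\in[0,1]$ be the rescaling of a fixed cutoff to the tube of radius $r$ around $\gamma$, equal to $1$ on the tube of radius $r/2$. Let $\kappa_2$ be a fixed cutoff supported in $\Delta'$ and equal to $1$ on $\Delta$. For small $r$, define the smooth map
$$g=\begin{cases}\kappa_1G&\text{if }\sigma_1\le q_1\le\sigma_2,\\ \kappa_2G&\text{if }\sigma_3\le q_1\le\sigma_4,\\ 0&\text{otherwise.}\end{cases}$$

In the second slab, $g\to0$ in $C^\infty$ as $(\beta,\phi)\to0$. Fix $\beta$ so that this part of $g$ has $C^{1,\alpha}$ norm less than $\varepsilon/2$ for all small $\phi$.

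On $N$, the convexity of $H$ in $p$ and the identity $H(x,p+\mu\,dq_1)=H(x,p)+\mu v_1$ give
$$H(x,dW)\le1-\chi_1'\,v_1\,(T_0-W^*)\le1.$$
On $\gamma$ we have $dW=dW^*$, so equality holds. The nonnegative function $1-H(x,dW)$ therefore vanishes on $\gamma$ together with its differential, and so does $G$. Hence, in the first slab,
$$\|g\|_{C^k}=O(r^{2-k})\quad(k=0,1,2),\qquad\text{so}\qquad\|g\|_{C^{1,\alpha}}=O(r^{1-\alpha}).$$
Fix $r$, independently of $\phi$, so that this norm is less than $\varepsilon/2$.

*Step 3: proof of (P1).* The Hamiltonian of $f+g$ is $H^g=H+h\cdot g$. In the $i$-th slab,
$$H^g(x,dW)=1-(1-\kappa_i)\big(1-H(x,dW)\big).$$
Thus $H^g(x,dW)\le1$ on $N$, with equality in the inner tube, and $H^g(x,dW)=1$ on $\Delta\cap\{q_1\ge\sigma_2\}$.

We claim that $W(x(t))-t$ is nonincreasing along every trajectory of $f+g$ in $\Delta$. It suffices to check this near each time. In $N$ and in $\{q_1>\sigma_2\}$, it follows from (3). Near any other point, $g=0$ and $\chi_2=0$. For nearby times $t<t'$, put $\chi=\chi_1(q_1(t))$. Since $\chi_1(q_1(t'))\ge\chi$ and $\hat T\ge W^*$,
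$$W(x(t'))\le(1-\chi)\hat T(x(t'))+\chi W^*(x(t'))\le W(x(t))+t'-t .$$
The claim follows. Together with (∗), it gives (P1).

*Step 4: proof of (P2).* For the force $f+g$, the curve $\gamma$ is a ray of $W$ across the first slab, since $g=0$ and $dW=dW^*$ on it. For $\phi=0$, continue this ray to $\Pi$, and let $U$ be a small ball around the point reached.

For small $\phi$ and $y\in U$, the ray of $W$ through $y$, followed backwards, crosses the first slab in the inner tube and meets $\Pi_{\sigma_1}$ close to $\gamma$. Precede it by the minimizer given by Lemma 1, which lies in $\{q_1\le\sigma_1\}$, where $g=0$. The resulting trajectory reaches $y$ at time $W(y)=W^0(y)+\phi(y)$.

Conversely, equality in (P1) forces $W(x(t))\equiv t$. The trajectory then follows this ray after $\Pi_{\sigma_1}$, and is a minimizer for $f$ before. So it is unique.

Finally, the lift from Lemma 1 ends with $dT_0=dW$ and continues as $dW$. It has no switching and depends continuously on $y$. By Lemma 1, the first arc has no abnormal lift, so the whole trajectory has none. ∎

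## V. Regularity of the field of extremals

In this section the source is $\{x_0\}$. We first show that Theorem 1(b), whose conclusion includes $T<\varepsilon$ on $V$, is false for $\alpha=1$ and small $\varepsilon$.

**Proposition 1.** *Fix a ball $O\Subset M$ centred at $x_0$, and $R>0$. There is $\tau>0$ such that, if $\|f\|_{C^2(O)}\le R$, no point with $T\le\tau$ is reached by two minimizers.*

*Proof.* Constants depend only on $O$ and $R$, and $\tau\le1$ is small enough for trajectories to stay in $O$. Take two minimizers with the same endpoint and duration $t_f\le\tau$. Let $p$ be a lift of the first, and let $\delta x$ and $\delta u$ be the differences of the states and of the controls.

Let $t_*$ minimize $|h|$ on $[0,t_f]$, and normalize $|p(t_*)|=1$. Then $|h(t)|\ge C^{-1}|t-t_*|$. This is clear if $|h(t_*)|$ exceeds a small fixed constant. Otherwise $|\xi(t_*)|\ge3/4$ and $|\dot h+\xi(t_*)|\le1/4$ on $[0,t_f]$, so
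$$2|h(t)|\ge|h(t)-h(t_*)|\ge|t-t_*|/2.$$

By (1) and (2),
$$\frac d{dt}(p\cdot\delta x)\le C|\delta x|^2-\tfrac12|h|\,|\delta u|^2 .$$
Since $\delta x$ vanishes at both ends,
$$I:=\int_0^{t_f}|h||\delta u|^2\,dt\le C\int_0^{t_f}|\delta x|^2\,dt.$$
Apply Gronwall's inequality from $0$ if $t<t_*$, and from $t_f$ if $t>t_*$. The Cauchy–Schwarz inequality then gives
$$|\delta x(t)|^2\le CI\log\frac{t_f}{|t-t_*|}.$$
Hence $I\le C\tau I$, and $I=0$ for small $\tau$. ∎

We turn to (A2). Let $\tau>0$ now be any time such that the trajectories from $x_0$ of duration at most $\tau$ stay in a compact subset of $M$. Let $\Omega$ be the set of points with $0<T<\tau$ whose minimizers have no abnormal lift. Following the usage of [7] for $PC^1$, call a function $PC^2$ near a point if it is a continuous selection of finitely many $C^2$ functions there.

**Theorem 3.** *Assume that $S^s\cap T^*_{x_0}M$ has measure zero in the fibre. This holds under (A2), and for almost every $x_0$. Then:*

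*(i) almost every point of $\Omega$ has a neighbourhood on which $T$ is smooth, so $\mathrm{Cut}\cap\Omega$ has measure zero;*

*(ii) if $0<T(x_f)<\tau$, if $T$ is $C^1$ near $x_f$, and if $x_f$ is a switching point in the sense that $T_v(x_f)=0$, then $T$ is not $PC^2$ near $x_f$.*

*Proof.* The set $S^s$ is a countable union of submanifolds of positive codimension. The assumption therefore follows from (A2) by transversality, and holds for almost every $x_0$ by Fubini's theorem.

(i) Let $Z_k$ be the set of pairs $(t,p_0)$, $0<t<\tau$, whose extremal meets $\Sigma$ exactly $k$ times on $[0,t]$. We claim that the endpoint map is locally Lipschitz on $Z_k$.

Fix an element of $Z_k$. By continuity of the flow, and since $\dot h\neq0$ on $\Sigma$, a nearby extremal has at most one switching near each switching of the given one, and none elsewhere. If it belongs to $Z_k$, it has exactly one near each. Since $z_-$ is a local embedding, the time and the point of this switching are Lipschitz functions of the value of the extremal at a fixed, slightly earlier time. By Lemma 2, so is the extremal across the switching. Between switchings the flow is smooth, and the claim follows.

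For $k\ge1$ the set $Z_k$ is null, and the endpoint does not depend on $|p_0|$. Restricting to $|p_0|=1$, we see that the endpoints of switching extremals form a null set. By Sard's theorem, so do the critical values of $\exp$ on $Z_0\cap\{H=1\}$.

Let $x\in\Omega$ lie outside these two sets. The initial covectors with $H=1$ of the minimizers to $x$ form a compact set, because there is no abnormal lift. This set is also discrete, hence finite. The local inverses of $\exp$ give smooth functions $T_1,\dots,T_m$, and by compactness $T=\min_iT_i$ near $x$. The differentials $dT_i(x)$ are the final covectors, so they are distinct. Near $x$, the function $T$ is therefore smooth outside the hypersurfaces $\{T_i=T_j\}$, $i\neq j$. Countably many such neighbourhoods cover the set of these points $x$, which proves (i).

(ii) Write $dT(x_f)=(\xi,0)$ and $t_f=T(x_f)$. By Lemma 3, $\xi\neq0$, and following the extremal through $(x,dT(x))$ backwards for the time $T(x)$ gives a covector $p_0(x)$ at $x_0$. The map $x\mapsto(T(x),p_0(x))$ is continuous and injective, with values in the $2d$-dimensional topological manifold $\mathbb R\times\{H(x_0,\cdot)=1\}$. It is therefore open. So all extremals with $H=1$ and initial covector near $p_0(x_f)$ satisfy $p(t)=dT(x(t))$ on a fixed interval around $t_f$.

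By assumption, there is a sequence $(x^m,p^m)$ of such extremals, without switching, that converges to the one through $(x_f,dT(x_f))$. Their controls $u^m$ are continuous, whereas the limit control jumps from $\xi/|\xi|$ to $-\xi/|\xi|$. Hence, for each $\theta\in(-|\xi|,|\xi|)$, there are times $t_m\to t_f$ with $\xi\cdot u^m(t_m)=\theta$.

Suppose that $T$ is a selection of finitely many $C^2$ functions $T_i$. The interiors of the sets $\{T=T_i\}$ have dense union, so at each point $dT$ equals one of the $dT_i$. For some $i$, then, $p^m=dT_i(x^m)$ along a sequence of times accumulating at $t_m$. This gives $\dot p^m=D^2T_i\,\dot x^m$ at $t_m$. Passing to a subsequence, we find an index $i$ and a unit vector $u$ such that
$$(0,-\xi)=D^2T_i(x_f)\,\big(v,\,f(x_f)+u\big),\qquad \xi\cdot u=\theta,$$
where $v$ is the velocity component of $x_f$.

Two distinct values $\theta$ and $\theta'$, with vectors $u$ and $u'$, must share the same index. The symmetry of $D^2T_i(x_f)$ then gives $\xi\cdot u=\xi\cdot u'$, a contradiction. ∎

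Both conclusions can fail without the assumption. For (i), this is Theorem 1(b). For (ii), take the system of Theorem 2. Near its switching points, $T=W^0$ is $C^1$ and is a selection of two smooth functions.

## VI. Conclusions

A single switching of normal extremals is enough to give the minimum time function of a smooth mechanical system a singular support of positive measure. For a point source, the transversality assumption of [7] excludes this in the region $\Omega$ where minimizers are normal. Under that same assumption, a $C^1$ value function is not $PC^2$ at a switching point, so the piecewise $C^1$ regularity stated in [7] cannot be raised by one order there.

With a smooth ball as the source, the example applies to the two body and restricted three body problems without modification. With a point source, our perturbation depends on the velocity and is not analytic. We do not know whether a potential force can give a point a cut locus of positive measure.
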